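# Sharp covering exponents on a convex set under weak 2-regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arutyunov and Izmailov stated that weak 2-regularity of a constrained equation yields the same covering properties as 2-regularity, including a square-root estimate for solutions. We show that this fails for quadratic mappings on the three-dimensional second-order cone, and we determine the correct rates. Suppose that the constraint set has nonempty interior, the derivative has closed range, the mapping is three times differentiable at the solution, and the direction satisfies their conditions for covering a whole neighborhood. Then the sharp Hölder exponent is $1/3$ for general convex sets, and $2/5$ for strictly feasible linear matrix inequalities in finite dimensions. The exponent $1/3$ persists under a weaker regularity condition. In finite dimensions, this condition is necessary if directional covering is to follow from the first derivative and the directional second derivative alone. Under it, the sharp exponent for such matrix inequalities of corank $r\ge1$ is $1/(3-2^{-r})$.

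**Key words.** constrained equation, singular solution, 2-regularity, covering, Hölder estimate, semidefinite constraint

**AMS subject classifications.** 47J07, 49J53, 90C22, 90C31

## 1. Introduction

This paper concerns the solvability, for small $y$, of the constrained equation
$$F(x)=y,\qquad x\in M.$$
Here $X$ and $Y$ are real Banach spaces, $M\subset X$ is closed and convex, $0\in M$, and $F:X\to Y$ satisfies $F(0)=0$. Unless stated otherwise, we assume that $F$ is twice differentiable near $0$, that $F''$ is continuous at $0$, that $\operatorname{int}M\ne\emptyset$, and that $F'(0)$ has closed range. Stability of the solution $0$ is measured by
$$D_F(y)=\inf\{\|x\|\mid x\in M,\ F(x)=y\}.$$

For a convex set $S$ and $x\in S$, let $R_S(x)=\operatorname{cone}(S-x)$ and $T_S(x)=\operatorname{cl}R_S(x)$ be the radial and tangent cones. Fix $h\in M$ and put
$$A=F'(0),\qquad L=AX,\qquad H=F''(0)[h,\cdot],\qquad T=T_{R_M(0)}(h).$$

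Robinson's condition $0\in\operatorname{int}AM$ gives $D_F(y)=O(\|y\|)$ [12]. Second-order substitutes were developed by Avakov [5] for $M=X$, and in [1, 3] for locally conical $M$. Arutyunov and Izmailov [4] passed to general convex sets. Their Theorem 5.1 assumes *2-regularity*, that is, $L+H(\ker A\cap R_M(0))=Y$. For every $a\in\operatorname{ri}AM$, it shows that $F(M)$ contains a "horn," which includes the balls
$$tAh+t^2\left(\tfrac12Hh+a\right)+t^2B(0,\theta)\tag{1.1}$$
for some $\theta>0$ and all small $t>0$. If moreover
$$Ah=0,\qquad a:=-\tfrac12Hh\in\operatorname{ri}AM,\tag{1.2}$$
then $D_F(y)=O(\|y\|^{1/2})$ [4, Corollary 6.4]. Their Theorem 5.2 asserts the same conclusions under *weak 2-regularity*,
$$L+H(\ker A\cap T)=Y.\tag{1.3}$$
The applications named in [4] involve second-order cones, semidefinite cones, and cones of nonnegative continuous functions.

We show that the assertion under (1.3) is false for each of these three kinds of cones. Our examples do not affect [4, Theorem 5.1]. We then find how much covering (1.3) does provide, and how far it can be relaxed. The relevant relaxation replaces the kernel of $A$ by the fiber over the point $a$ in (1.2):
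$$L+H\big(A^{-1}(a)\cap T\big)=Y.\tag{1.4}$$
When (1.2) holds and $F$ is three times differentiable at $0$, we obtain the following estimates.

| Setting | Regularity | Estimate of $D_F(y)$ |
|---|---|---|
| Banach spaces | (1.3) or (1.4) | $O(\lVert y\rVert^{1/3})$ |
| $\dim Y/L<\infty$ | (1.3) or (1.4) | $o(\lVert y\rVert^{1/3})$ |
| Strictly feasible linear matrix inequality in finite dimensions, of corank $r\ge1$ at $h/2$ | (1.4) | $O(\lVert y\rVert^{1/(3-2^{-r})})$ |
| The same, of any corank | (1.3) | $O(\lVert y\rVert^{2/5})$ |

Each estimate is optimal in its class, already for polynomial mappings of degree two on cones. In finite dimensions, (1.4) is also the weakest condition on $A$ and $H$ that, together with (1.2), forces a neighborhood of $0$ to be covered along $h\neq0$.

The closest later work is that of Izmailov and Jelitte [10]. They derive covering results from a regularity concept of Gfrerer (see [8]) and compare them with results for constrained equations. We know that preprint only from its abstract, and we claim no priority for the bare observation that [4, Theorem 5.2] fails. Our contribution is the sharp rates and the characterization of (1.4).

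Higher-order open mapping theorems are given in [6, 13, 15], some with exponents below $1/2$. They require regularity of a higher-order differential or approximation. Here no nondegeneracy is imposed beyond order two, and the fractional orders come from the boundary of $M$.

Section 2 collects two tools, and section 3 gives the basic counterexamples. Section 4 contains the main results. Section 5 corrects the horn theorem when $\dim Y/L<\infty$, and section 6 treats semialgebraic cones and matrix inequalities.

## 2. Preliminaries

We write $B(x,s)$ for a closed ball and $\pi:Y\to Y/L$ for the quotient mapping. Relative interiors are taken in closed affine hulls. Let
$$\omega(s)=\sup_{\|x\|\le s}\|F''(x)-F''(0)\|,\qquad d(u)=\operatorname{dist}(h/2+u,M),$$
with $\omega(s)=\infty$ if $F''$ is not defined throughout $B(0,s)$. The function $d$ is convex and 1-Lipschitz, and $d(0)=0$. The normalization $\|h\|<1$ used in [4] can be achieved by rescaling the norm, so we omit it.

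We say that $F$ *covers with order $p$ along $h$* if for every $\Delta>0$ there is $\gamma>0$ such that
$$B(0,\gamma t^p)\subset F\big(M\cap tB(h,\Delta)\big)\quad\text{for all small }t>0.\tag{2.1}$$
This implies $D_F(y)=O(\|y\|^{1/p})$. If every $\gamma>0$ is admissible, then $D_F(y)=o(\|y\|^{1/p})$.

**Lemma 2.1.**

(i) *We have $M\subset T=T_M(h/2)$, and $d(su)=o(s)$ as $s\to0+$ for every $u\in T$.*

(ii) *We have $\operatorname{ri}AM=A(\operatorname{int}M)$.*

(iii) *Let $B(w,\varepsilon)\subset M$, $t,\beta>0$, $t(3/2+\beta)\le1$, and $d(u)<\varepsilon\beta$. Then $t(h+u+\beta w)\in M$.*

*Proof.* The convex cone $R_M(h/2)$ contains $\pm h$. It therefore equals $R_M(0)+\mathbb Rh=R_{R_M(0)}(h)$. For any $u'$ in this cone, $d(su)\le s\|u-u'\|$ for small $s>0$. This proves (i).

The operator $A:X\to L$ is open, so $A(\operatorname{int}M)\subset\operatorname{ri}AM$. Conversely, let $a\in\operatorname{ri}AM$ and $e\in\operatorname{int}M$. For small $\varepsilon>0$ we have $a+\varepsilon(a-Ae)=Am$ with $m\in M$. Hence $a$ is the image of the interior point $(m+\varepsilon e)/(1+\varepsilon)$.

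For (iii), write $h/2+u=m+z$ with $m\in M$ and $\|z\|<\varepsilon\beta$. Then
$$t(h+u+\beta w)=tm+\tfrac t2h+t\beta(w+z/\beta),$$
which lies in $M$ because $M$ is convex and contains $0$. ∎

In particular, under (1.2), condition (1.3) implies (1.4). Indeed, if $w\in M$ and $Aw=a$, then $w+(\ker A\cap T)\subset A^{-1}(a)\cap T$.

The next lemma is a scaled version of Graves's iteration [9]. We keep track of the constants because the ratio $\nu/s$ will be unbounded in section 6.

**Lemma 2.2.** *There is $c\ge1$, depending only on $F$ and $h$, with the following property. Let $t>0$, $0<s\le\nu$, and $\xi\in X$. Let $U\subset\ker A\cap B(0,\nu)$ be closed and convex, with $0\in U$. Suppose that*
$$B(0,s)\subset\pi HU,\qquad c\nu\big(\nu+\|\xi\|+t+\omega(ct)\big)\le s.\tag{2.2}$$
*Then every $y$ with $\|y-F(t(h+\xi))\|\le t^2s/2$ has the form*
$$y=F\big(t(h+\xi+u+tv)\big),\qquad u\in U,\quad\|v\|\le c\nu.$$

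*Proof.* Equip $\ker A\times X$ with the sum norm, and put $\Lambda(u,v)=Hu+Av$. Given $z\in Y$ with $\|z\|\le s$, choose $u\in U$ with $z-Hu\in L$. By the open mapping theorem, $z-Hu=Av$ with $\|v\|\le c_1\nu$, where $c_1$ depends only on $A$ and $H$. Thus $B(0,s)\subset\Lambda V$ for $V=U\times B(0,c_1\nu)$.

Put $\Phi(u,v)=t^{-2}F(t(h+\zeta))$, where $\zeta=\xi+u+tv$. By (2.2), $\nu+\|\xi\|+t\le1$, so $\|\zeta\|\le1+c_1$ on $V$. We take $c\ge\|h\|+1+c_1$. The mean-value theorem gives
$$F'(t(h+\zeta))=A+tH+tE,\qquad \|E\|\le\|F''(0)\|\,\|\zeta\|+\|h+\zeta\|\,\omega(ct).$$
Hence $\Phi'-\Lambda$ maps $(u',v')\in\ker A\times X$ to $Eu'+t(H+E)v'$. On $V$ its norm is at most $c_2(\nu+\|\xi\|+t+\omega(ct))$, with $c_2$ independent of $c$. Taking also $c\ge2c_2(1+c_1)$, we obtain
$$\|\Phi(z')-\Phi(z)-\Lambda(z'-z)\|\le\frac{s\,\|z'-z\|}{2(1+c_1)\nu},\qquad z,z'\in V.\tag{2.3}$$

Start with $z_0=0$. Suppose that $z_j\in(1-2^{-j})V$ and $\|t^{-2}y-\Phi(z_j)\|\le2^{-j-1}s$. Choose $q_j\in2^{-j-1}V$ with $\Lambda q_j=t^{-2}y-\Phi(z_j)$, and set $z_{j+1}=z_j+q_j$. By convexity and (2.3), both properties hold for $j+1$. The sequence converges in $V$ to a solution of $\Phi(z)=t^{-2}y$. ∎

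## 3. Examples with three-dimensional cones

In this section $X=\mathbb R^3$ and $h=(1,0,0)$.

**Example 3.1.** Let
$$M=\{x\mid x_1\ge0,\ x_2\ge0,\ x_3^2\le x_1x_2\},\qquad F(x)=(x_1^2,\ x_2,\ x_1x_3).$$
The set $M$ is a second-order cone, and also the cone of positive semidefinite $2\times2$ matrices. We have $T=\{u\mid u_2\ge0\}$, $Au=(0,u_2,0)$, and $Hu=(2u_1,0,u_3)$. Thus (1.3) holds, as do all other assumptions of [4, Theorem 5.2]. However,
$$F(M)=\{y\mid y_1\ge0,\ y_2\ge0,\ y_3^2\le y_1^{3/2}y_2\}.$$
For $a=(0,1,0)$, the ball (1.1) contains $t^2(1,1,\theta)$. This point is outside $F(M)$ whenever $0<t<\theta^2$. In fact, the contingent cone to $F(M)$ at $0$ lies in the plane $y_3=0$, so the image is not asymptotically large in the sense of [4]. This disproves [4, Theorem 5.2], and also Corollary 6.3 and Theorem 7.1 there in the weakly 2-regular case.

The gap in [4] is in the passage from (5.28) to (5.29), where Corollary 4.2 of that paper is applied within $\ker A$. The set $\ker A\cap(M-[0,1]h)$ may have empty interior in $\ker A$, and its tangent cone may be smaller than $\ker A\cap T$. In Example 3.1, that tangent cone is a line, while $\ker A\cap T$ is a plane.

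The following family of examples also satisfies (1.2).

**Lemma 3.1.** *Let $M\subset\{x\mid x_1\ge0,\ x_2\ge0\}$ be a closed convex cone. Let $0<s_0\le\infty$, and let $\phi:(0,s_0)\to(0,\infty)$ satisfy $\phi(s)/s\to\infty$ as $s\to0+$. Suppose that*
$$[-\phi(s),\phi(s)]\subset\{z\mid(1,s,z)\in M\}\subset(-\infty,\phi(s)],\qquad 0<s<s_0.$$
*Then $h\in M$, $\operatorname{int}M\neq\emptyset$, and the mapping*
$$F(x)=(x_2-x_1^2,\ x_1x_3)\tag{3.1}$$
*satisfies (1.2) and (1.3). If $x\in M$, $x_1<s_0$, and $F(x)=(0,\eta)$ with $\eta>0$, then*
$$x_1>0,\qquad\eta\le x_1^2\phi(x_1).\tag{3.2}$$

*Proof.* The closed cone $M$ contains the linearly independent vectors $h$ and $(1,s,\pm\phi(s))$. The cone $T$ contains $\pm h$ and $(0,s/\phi(s),\pm1)$. It therefore contains the plane $u_2=0$, which is $\ker A$. Since $Au=(u_2,0)$ and $Hu=(-2u_1,u_3)$, conditions (1.2) and (1.3) hold, with $a=(1,0)$. Finally, a solution must have the form $x=x_1(1,x_1,\eta/x_1^2)$ with $x_1>0$, which gives (3.2). ∎

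For the second-order cone, $\phi(s)=s^{1/2}$, so $D_F(0,\eta)\ge\eta^{2/5}$. This contradicts the square-root estimate of [4, Corollary 6.4] under (1.3).

For the exponential cone
$$\operatorname{cl}\{x\mid x_1>0,\ x_2>0,\ x_3\le x_2\ln(x_1/x_2)\},$$
we have $\phi(s)=s\ln(1/s)$ and $s_0=1$. Here (3.2) excludes every Hölder exponent above $1/3$.

## 4. Main results

We begin with the lower bounds. "Quadratic" means polynomial of degree at most two.

**Theorem 4.1.** *There are examples of each of the following kinds in which $M$ is a closed convex cone with nonempty interior, $L$ is closed, and (1.2) and (1.3) hold.*

(i) *Given any positive function $\psi$ with $\psi(\eta)=o(\eta^{1/3})$ as $\eta\to0+$, one can take $X=\mathbb R^3$ and $F$ quadratic, with*
$$\limsup_{y\to0}D_F(y)/\psi(\|y\|)=\infty.$$

(ii) *One can take for $M$ the nonnegative cone of $C[0,1]$ and $F$ quadratic, with*
$$\limsup_{y\to0}D_F(y)/\|y\|^{1/3}>0.$$

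(iii) *Given $\alpha\in(0,1)$, one can take $X=\mathbb R^3$ and $F$ of class $C^{2,\alpha}$, with $0\notin\operatorname{int}F(M)$.*

*Proof.* (i) Take $\eta_j\to0+$ and put $t_j=(\psi(\eta_j)\eta_j^{1/3})^{1/2}$. Then
$$t_j\to0,\qquad t_j/\psi(\eta_j)\to\infty,\qquad\eta_j/t_j^3\to\infty.$$
After passing to a subsequence, we have $t_{j+1}\le t_j/2$ and $\eta_j>(j+1)t_j^3$ for all $j\geq1$. The function
$$\phi(s)=\sum_{j\ge1}\min\{s,t_j\}$$
is continuous, concave, and nondecreasing on $[0,\infty)$. It satisfies $\phi(s)/s\to\infty$ as $s\to0+$, and $\phi(t_j)\le(j+1)t_j$. Apply Lemma 3.1 to the convex cone
$$M=\operatorname{cl}\{x\mid x_1>0,\ x_2\ge0,\ |x_3|\le x_1\phi(x_2/x_1)\}.$$
By (3.2), every solution of $F(x)=(0,\eta_j)$ in $M$ has $x_1>t_j$. This proves (i).

(ii) Let $h(\tau)=\tau$. Every function $u$ with $u(0)>0$ belongs to $R_M(h/2)$, so $T=\{u\mid u(0)\ge0\}$. Let $Z$ be the subspace of functions vanishing at $0$ and $1$. Define $F:C[0,1]\to\mathbb R\times Z$ by
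$$F(x)=\big(x(0)-x(1)^2,\ x(1)Px\big),\qquad Px=x-x(0)(1-h)-x(1)h.$$
Then $Au=(u(0),0)$ and $Hu=(-2u(1),Pu)$. Thus (1.2) holds with $a=(1,0)$. Condition (1.3) holds because $Z\subset\ker A\cap T$.

For $\eta\in(0,1)$, choose $z\in Z$ with $\|z\|=\eta$ and $z(\eta^{1/3})=-\eta$. A solution of $F(x)=(0,z)$ in $M$ has $t:=x(1)>0$ and
$$x=t^2(1-h)+th+z/t.$$
Nonnegativity at $\tau=\eta^{1/3}$ gives $\eta\le t^3+t^2\eta^{1/3}$. Hence $\|x\|\ge t\ge\eta^{1/3}/2$.

(iii) Take the power cone
$$M=\{x\mid x_1\ge0,\ x_2\ge0,\ |x_3|\le x_1^{1-\alpha}x_2^\alpha\},$$
for which $\phi(s)=s^\alpha$. Subtract $|x_1|^{2+\alpha}$ from the second component of (3.1). This changes neither $A$ nor $H$. On $M$, the new second component is nonpositive wherever the first one vanishes. Therefore no point $(0,\eta)$ with $\eta>0$ is covered. ∎

The next theorem shows that these examples are the worst possible, even when (1.3) is relaxed to (1.4).

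**Theorem 4.2.** *Assume (1.2) and (1.4).*

(i) *If $F$ is three times differentiable at $0$, then $F$ covers with order $3$ along $h$. In particular, $D_F(y)=O(\|y\|^{1/3})$.*

(ii) *If $\dim Y/L<\infty$ and $\omega(s)=O(s)$, then (2.1) holds with $p=3$ for all $\gamma,\Delta>0$. In particular, $D_F(y)=o(\|y\|^{1/3})$.*

*Proof.* By Lemma 2.1(ii), there are $w$ and $\varepsilon>0$ with $Aw=a$ and $B(w,2\varepsilon)\subset M$.

(i) We first use (1.4) to cancel the cubic term of $F$ along a curve. Choose $w'\in A^{-1}(a)\cap T$ and $v^0\in X$ such that
$$Av^0+\tfrac12H(w+w')+\tfrac16F'''(0)[h,h,h]=0.$$
Put $\xi=t(w+w')/2+t^2v^0$. Taylor's formula and (1.2) give $F(t(h+\xi))=o(t^3)$.

Since $A^{-1}(a)=w+\ker A$, condition (1.4) implies $\pi H\ker A=Y/L$. Hence there is $\kappa\in(0,1]$ with $B(0,\kappa)\subset\pi H(\ker A\cap B(0,1))$. Apply Lemma 2.2 with
$$\nu=\varepsilon t/4,\qquad s=\kappa\nu,\qquad U=\ker A\cap B(0,\nu).$$
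Condition (2.2) holds for small $t$. For such $t$, every $y\in B(0,\kappa\varepsilon t^3/16)$ has a preimage
$$x=t\Big(h+\big(\tfrac t2w'+u\big)+\tfrac t2\big(w+2tv^0+2v\big)\Big),\qquad \|u\|\le\tfrac{\varepsilon t}4,\quad\|v\|=O(t).$$
For small $t$ we have $\|2tv^0+2v\|\le\varepsilon$ and
$$d(tw'/2+u)\le o(t)+\varepsilon t/4<\varepsilon t/2.$$
Lemma 2.1(iii) with $\beta=t/2$ gives $x\in M$. Also $x/t\to h$ uniformly in $y$, which proves (i).

(ii) By (1.2) and $\omega(s)=O(s)$, there is $C_0$ such that $\|F(t(h+tw))\|\le C_0t^3$ for small $t$. Fix $\gamma>0$ and put $N=2(C_0+\gamma)$. Since $Y/L$ is finite dimensional, (1.4) provides a polytope $W\subset A^{-1}(a)\cap T$ such that
$$w\in W,\qquad B(0,N)\subset\tfrac12\pi H(W-w).$$
Apply Lemma 2.2 with $\xi=tw$, $U=\frac t2(W-w)$, $s=Nt$, and $\nu$ a sufficiently large constant multiple of $t$. For small $t$, every $y\in B(0,\gamma t^3)$ has a preimage
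$$x=t\Big(h+\tfrac t2w'+\tfrac t2(w+2v)\Big),\qquad w'\in W,\quad\|v\|=O(t).$$
Convexity of $d$ and Lemma 2.1(i), applied to the vertices, give $d(tw'/2)=o(t)$ uniformly on $W$. As in (i), $x\in M\cap tB(h,\Delta)$ for small $t$. ∎

*Remark 4.1.* The assumption $\operatorname{int}M\neq\emptyset$ cannot be omitted. In $\mathbb R\times\ell^2$, take
$$M=\{(t,z)\mid |z_k|\le t/k\ \text{ for all }k\},\qquad F(t,z)=tz,\qquad h=(1,0).$$
Then $A=0$ and $T$ is the whole space, so (1.2) and (1.3) hold. However, $F(M)$ is $\sigma$-compact and hence has empty interior in $\ell^2$.

We next prove that (1.4) cannot be relaxed further in terms of $A$ and $H$.

**Theorem 4.3.** *Let $X$ and $Y$ be finite-dimensional Euclidean spaces, and let $h\ne0$ satisfy (1.2). Let $\mathcal F$ consist of the mappings $\widetilde F$ that are three times differentiable at $0$ and satisfy*
$$\widetilde F(0)=0,\qquad \widetilde F'(0)=A,\qquad \widetilde F''(0)[h,\cdot]=H.$$
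*The following are equivalent.*

(a) *Condition (1.4) holds.*

(b) *Every $\widetilde F\in\mathcal F$ covers with order $3$ along $h$.*

(c) *For every polynomial $\widetilde F\in\mathcal F$ of degree at most three and all $\Delta,t_0>0$, the image of $M\cap\bigcup_{0\le t\le t_0}tB(h,\Delta)$ is a neighborhood of $0$.*

(d) *There are no $\lambda\in L^\perp\setminus\{0\}$ and $\mu\in L$ such that*
$$\langle\lambda,Hx\rangle+\langle\mu,Ax\rangle\ge0\qquad\text{for all }x\in T.\tag{4.1}$$

Pairs of multipliers as in (4.1) are familiar from optimality conditions for 2-regular problems; see [2].

*Proof.* Theorem 4.2 gives (a)⇒(b), and (b)⇒(c) is immediate.

To prove (c)⇒(d), suppose that (4.1) holds with $\|\lambda\|=1$. Put $\ell(x)=\langle h,x\rangle/\|h\|^2$ and $Px=x-\ell(x)h$. For $N>0$, define
$$\widetilde F(x)=Ax+\ell(x)Hx+\ell(x)^2a+N\big(\|Px\|^2+\ell(x)^3\big)\lambda.$$
Since $Hh=-2a$, this mapping belongs to $\mathcal F$.

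Let $x\in M$ and $t=\ell(x)\in[0,1]$. Using $\lambda\perp L$, we find
$$
\begin{aligned}
\langle\lambda+t\mu,\widetilde F(x)\rangle={}&t\big(\langle\lambda,Hx\rangle+\langle\mu,Ax\rangle\big)\\
&+t^2\langle\mu,HPx-ta\rangle+N\big(\|Px\|^2+t^3\big).
\end{aligned}
$$
The first term is nonnegative because $M\subset T$. Since $t^2\|Px\|\le\|Px\|^2+t^3$, the last term dominates the second for a sufficiently large $N$ independent of $x$. Thus the whole expression is nonnegative.

On the other hand, $\langle\lambda+t\mu,-\eta\lambda\rangle=-\eta$. Hence $\widetilde F(x)\ne-\eta\lambda$ for every $\eta>0$. This contradicts (c) with $\Delta=\|h\|$ and $t_0=1/2$.

To prove (d)⇒(a), suppose that (1.4) fails. The nonempty convex set $\pi H(A^{-1}(a)\cap T)$ is then a proper subset of $Y/L$, so it lies in a closed half-space. Hence, for some $\lambda\in L^\perp\setminus\{0\}$, the convex function
$$g(z)=\inf\{\langle\lambda,Hx\rangle\mid x\in T,\ Ax=z\},\qquad z\in L,$$
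is finite at $a$. This point is interior, relative to $L$, to the domain $AT$. Therefore $g$ has a subgradient $-\mu\in L$ at $a$. The linear function in (4.1) is then bounded below on the cone $T$, and hence is nonnegative there. ∎

## 5. The width of the horn

We now drop (1.2) and give a corrected form of [4, Theorem 5.2]. Assume (1.3) and $\dim Y/L<\infty$. Choose $u_1,\dots,u_m\in\ker A\cap T$ such that
$$B(0,1)\subset\operatorname{conv}\{\pi Hu_1,\dots,\pi Hu_m\},$$
and define
$$\rho(s)=\max_i d(su_i),\qquad\sigma(t)=\max\{s\in[0,1]\mid\rho(s)\le t\}.$$
The function $\rho$ is convex and $\rho(s)=o(s)$. Consequently $\sigma(t)/t\to\infty$ as $t\to0+$.

**Theorem 5.1.** *Assume (1.3) and $\dim Y/L<\infty$. For any $a,b\in\operatorname{ri}AM$ and $\Delta>0$, there are $\theta,\delta,t_0>0$ such that, for all $t\in(0,t_0]$,*
$$F(th)+t^2a+t\Gamma+t^2\sigma(t)B(0,\theta)\subset F\big(M\cap tB(h,\Delta)\big),\tag{5.1}$$
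*where $\Gamma=B(0,\theta)\cap(\operatorname{cone}B(b,\delta)\cup\{0\})\cap L$.*

*Proof.* Choose $w,w'$ and $\varepsilon>0$ such that $Aw=a$, $Aw'=b$, and both $B(w,2\varepsilon)$ and $B(w',2\varepsilon)$ lie in $M$. Choose $\delta>0$ with $B(b,\delta)\cap L\subset AB(w',\varepsilon)$, and with $\delta<\|b\|$ if $b\ne0$. Every $y^1\in\Gamma$ then has the form
$$y^1=\tau Aw'',\qquad w''\in B(w',\varepsilon),\quad0\le\tau\le C\theta,$$
where $C$ does not depend on $\theta$.

Put $\xi=tw+\tau w''$ and $\beta=t+\tau$. Since $\|F'(x)-A\|=O(\|x\|)$, there is $C_1>0$, independent of small $\theta$ and $t$, such that
$$\|F(t(h+\xi))-F(th)-t^2a-ty^1\|\le C_1t^2\beta.$$
Apply Lemma 2.2 with
$$s=2\theta\sigma(t)+2C_1\beta,\qquad U=s\operatorname{conv}\{0,u_1,\dots,u_m\},\qquad\nu=s\max\{1,\|u_1\|,\dots,\|u_m\|\}.$$
Condition (2.2) holds if $\theta$ and $t_0$ are small. Thus each point of $F(th)+t^2a+ty^1+t^2\sigma(t)B(0,\theta)$ has a preimage $x=t(h+\xi+u+tv)$ with $u\in U$ and $\|v\|\le c\nu$.

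After reducing $\theta$ and $t_0$, we have $\|v\|\le\varepsilon$ and $x\in tB(h,\Delta)$. By convexity, we also have
$$d(u)\le\rho(s)\le\tfrac12\rho(4\theta\sigma(t))+\tfrac12\rho(4C_1\beta)\le2\theta t+o(\beta)<\varepsilon\beta.$$
Finally, $\xi+tv=\beta\widetilde w$, where $\widetilde w$ is a convex combination of $w+v$ and $w''$. Hence $B(\widetilde w,\varepsilon)\subset M$, and Lemma 2.1(iii) gives $x\in M$. ∎

If the $u_i$ can be chosen in the radial cone $R_{R_M(0)}(h)$, then $\sigma$ is bounded away from zero, and (5.1) recovers the horn of [4].

In general, the factor $\sigma(t)$ is of the best possible order. Consider (3.1), with $\phi$ concave and nondecreasing near $0$ and $\phi(0+)=0$. Take $a=(1,0)$ and $u_{1,2}=(0,0,\pm1)$. Then $F(th)+t^2a=0$. Since $\frac12(1,t,\pm\phi(t))\in M$, we have $\sigma(t)\ge\phi(t)/2$ for small $t$. By (3.2), a ball about $0$ contained in $F(M\cap tB(h,1))$ has radius at most
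$$4t^2\phi(2t)\le16t^2\sigma(t).$$

## 6. Some particular cases

Throughout this section, $X$ and $Y$ are finite dimensional. We first show that the loss found for the second-order cone occurs for every nonpolyhedral semialgebraic cone.

**Proposition 6.1.** *Let $M\subset\mathbb R^n$ be a nonpolyhedral, closed, convex, semialgebraic cone with nonempty interior. Then there are $h\in M$ and a quadratic mapping $F$ satisfying (1.2) and (1.3) such that*
$$\limsup_{y\to0}D_F(y)/\|y\|^{2/5}>0.$$

*Proof.* Every semialgebraic set is a finite union of connected analytic submanifolds [7]. For the topological hypersurface $\partial M$, the pieces of dimension $n-1$ are relatively open and have dense union. If all of them had zero second fundamental form, then $\partial M$ would be covered by finitely many supporting hyperplanes, and $M$ would be polyhedral.

Hence there are a smooth boundary point $h$ and a tangent vector $u$ such that, for some $c_0>0$,
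$$\operatorname{dist}(h+su,M)=c_0s^2+o(s^2)\qquad(s\to0).\tag{6.1}$$
The vectors $h$ and $u$ are linearly independent. The plane $N=\operatorname{span}\{h,u\}$ lies in the tangent hyperplane, so $N\subset T$ and $N\cap\operatorname{int}M=\emptyset$.

We claim that $N\cap M=\mathbb R_+h$. If $\alpha h+\beta u\in M$, then adding a large multiple of $h$ and using (6.1) gives $\beta=0$. If $-h$ belonged to $M$, the left-hand side of (6.1) would equal $s\operatorname{dist}(u,M)$ for $s>0$, which is impossible. This proves the claim. By compactness, there is $c_1>0$ with
$$\operatorname{dist}(th+su,M)\ge c_1|t|\qquad\text{for all }t\le0,\ s\in\mathbb R.\tag{6.2}$$

Fix $w\in\operatorname{int}M$. Choose linear functionals $\ell_1,\ell_2$ that vanish at $w$ and are dual to $h,u$ on $N$. Let $Q:\mathbb R^n\to\mathbb R^n/N$ be the quotient mapping, and put
$$F(x)=\big(Qx-\ell_1(x)^2Qw,\ \ell_1(x)\ell_2(x)\big).$$
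Then $\ker A=N$, $Hu=(0,1)$, and $-Hh/2=Aw$. Thus (1.2) and (1.3) hold.

A solution of $F(x)=(0,\eta)$ with $\eta>0$ has the form $x=th+su+t^2w$ with $ts=\eta$. If $x\in M$ is small, then (6.2) forces $t>0$. Consequently $\operatorname{dist}(h+(s/t)u,M)\le t\|w\|$. Convexity of the distance and (6.1) give $s/t=O(t^{1/2})$. Therefore $\eta=O(\|x\|^{5/2})$. ∎

We now obtain matching upper bounds for matrix inequalities. Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices, and let $\mathcal S^n_+$ be its positive semidefinite cone. Suppose that
$$M=\{x\mid G(x)\succeq0\},\qquad G:X\to\mathcal S^n\text{ affine},\qquad G(e)\succ0\text{ for some }e.\tag{6.3}$$
This class includes finite products of semidefinite cones, second-order cones, and linear spaces.

Put $r=\dim\ker G(h/2)$. Let $Ju\in\mathcal S^r$ be the compression of $G(h/2+u)$ to this kernel. The mapping $J$ is linear, and $Ju\succeq0$ for $u\in T$. Moreover, there is $C$ such that, for all small $u$ and all $\epsilon\ge0$,
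$$Ju\succeq-\epsilon I\quad\Longrightarrow\quad d(u)\le C(\epsilon+\|u\|^2).\tag{6.4}$$
Indeed, taking a Schur complement gives $G(h/2+u)\succeq-\eta I$ with $\eta=\epsilon+C'\|u\|^2$. If $G(e)\succeq\alpha I$ with $\alpha>0$, then $(\alpha(h/2+u)+\eta e)/(\alpha+\eta)$ belongs to $M$. This proves (6.4).

The following lemma belongs to the known theory of weak infeasibility. Its exponent corresponds to Sturm's error bound [14], and the block reduction is the one used in [11]. We include a short proof.

**Lemma 6.1.** *Let $r\ge1$, and let an affine set $\mathcal A\subset\mathcal S^r$ be at distance zero from $\mathcal S^r_+$. Then there is $C$ such that, for every $\epsilon\in(0,1]$, some $W\in\mathcal A$ satisfies*
$$W\succeq-\epsilon I,\qquad\|W\|\le C\epsilon^{1-2^{r-1}}.$$

*Proof.* We use induction on $r$. The assertion is clear if $\mathcal A$ meets $\mathcal S^r_+$. Otherwise, a sequence in $\mathcal A$ approaching the cone is unbounded. Normalizing it yields a nonzero matrix $E\succeq0$ parallel to $\mathcal A$. This matrix is singular, since otherwise $\mathcal A$ would meet the cone. In particular, this case cannot occur for $r=1$.

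The compressions of the elements of $\mathcal A$ to $\ker E$ form an affine set at distance zero from a semidefinite cone of order at most $r-1$. Apply the induction hypothesis and lift by a fixed affine right inverse of the compression. We obtain $W\in\mathcal A$ with $\|W\|=O(\epsilon^{1-2^{r-2}})$ whose compression is $\succeq-(\epsilon/2)I$.

Taking a Schur complement shows that $W+NE+\epsilon I\succeq0$ for some
$$N=O\big(\|W\|+\|W\|^2/\epsilon\big)=O\big(\epsilon^{1-2^{r-1}}\big).$$
The matrix $W+NE$ has the required properties. ∎

**Theorem 6.1.** *Let $X$ and $Y$ be finite dimensional. Assume (6.3), (1.2), and $\omega(s)=O(s)$.*

(i) *Under (1.3), $F$ covers with order $5/2$ along $h$.*

(ii) *Under (1.4), with $r\ge1$, $F$ covers with order $3-2^{-r}$ along $h$.*

*The resulting Hölder exponents $2/5$ and $1/(3-2^{-r})$ are optimal for quadratic mappings on $\mathcal S^{r+1}_+$, for every $r\ge1$.*

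*Proof.* (i) By (6.4), the function $\rho$ of section 5 satisfies $\rho(s)=O(s^2)$. Hence $\sigma(t)$ is bounded below by a positive multiple of $t^{1/2}$ for small $t$. Since $F(th)+t^2a=O(t^3)$, Theorem 5.1 gives the assertion.

(ii) Choose $z_1,\dots,z_m\in Y/L$ whose convex hull contains $B(0,1)$. By (1.4), the affine sets
$$\mathcal U_i=\{u\mid Au=0,\ \pi Hu=z_i\}$$
are nonempty. Fix $i$. For every positive integer $j$, condition (1.4) also gives $w^j\in T$ with $Aw^j=a$ and $\pi Hw^j=jz_i$. The vector $w^j/j$ satisfies the equations defining $\mathcal U_i$ up to the residual $a/j$. Thus $\operatorname{dist}(w^j/j,\mathcal U_i)\to0$, and $J\mathcal U_i$ is at distance zero from $\mathcal S^r_+$.

Apply Lemma 6.1 and a fixed affine right inverse of $J:\mathcal U_i\to J\mathcal U_i$. We obtain $C_1\ge1$ and vectors $u_i(\epsilon)\in\mathcal U_i$ with
$$Ju_i(\epsilon)\succeq-\epsilon I,\qquad\|u_i(\epsilon)\|\le C_1\epsilon^{1-2^{r-1}}.$$

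Fix $w$ and $\varepsilon_0>0$ with $Aw=a$ and $B(w,2\varepsilon_0)\subset M$. For a constant $\theta>0$, set
$$\epsilon=t^{2^{-r}},\qquad s=\theta t/\epsilon,\qquad\nu=C_1\theta t^{1/2},\qquad U=s\operatorname{conv}\{0,u_1(\epsilon),\dots,u_m(\epsilon)\}.$$
For $t\le1$ we have $s\le\nu$, $U\subset B(0,\nu)$, and $B(0,s)\subset\pi HU$. Moreover, $Ju\succeq-\theta tI$ on $U$. By (6.4), we can fix $\theta$ so small that $d(u)<\varepsilon_0t$ on $U$ for all small $t$.

With $\xi=tw$, we have
$$\nu\big(\nu+\|\xi\|+t+\omega(ct)\big)=O(t)=o(s).$$
Thus Lemma 2.2 applies for small $t$. By Lemma 2.1(iii) with $\beta=t$, the preimages it provides lie in $M$, and they also lie in $tB(h,\Delta)$. The covered ball has center $F(t(h+tw))=O(t^3)$ and radius $(\theta/2)t^{3-2^{-r}}$. This proves (ii).

Optimality in (i) follows from Proposition 6.1. For (ii), let $M=\mathcal S_+^{r+1}$, with entries indexed by $0,\dots,r$. Let $h=\operatorname{diag}(1,0,\dots,0)$, which has corank $r$. Using a chain of equations of the kind introduced in [14], define
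$$F(x)=\Big(x_{rr}-x_{00}^2,\ \ (x_{ii}-x_{i-1,r})_{i=1}^{r-1},\ \ x_{00}x_{r-1,r}\Big)\in\mathbb R^{r+1}.$$
Then $L=\mathbb R^r\times\{0\}$, $Ah=0$, and $a=(1,0,\dots,0)$. The last component of $Hu$ is $u_{r-1,r}$.

Given $\beta\in\mathbb R$, construct a symmetric matrix $w$ as follows. Set $w_{rr}=1$ and $w_{r-1,r}=\beta$. Successively for $i=r-1,\dots,0$, set $w_{ii}=1+rw_{ir}^2$ and, if $i\ge1$, set $w_{i-1,r}=w_{ii}$. Let all other entries above the diagonal be zero. Since $\sum_{i<r}w_{ir}^2/w_{ii}<1$, we have $w\succ0$. Also $Aw=a$. As $\beta$ was arbitrary, (1.2) and (1.4) hold.

Now let $x\succeq0$ solve $F(x)=(0,\dots,0,\eta)$ with $\eta>0$, and put $t=x_{00}$. Then $x_{rr}=t^2$, and the $2\times2$ principal minors give $|x_{ir}|\le t\,x_{ii}^{1/2}$. Using $x_{ii}=x_{i-1,r}$ for $1\le i<r$, we obtain inductively
$$|x_{i-1,r}|\le t^{2-2^{-i}},\qquad i=1,\dots,r.$$
Thus $\eta\le t^{3-2^{-r}}$, and so $D_F(0,\dots,0,\eta)\ge\eta^{1/(3-2^{-r})}$. ∎

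For $r\ge2$, the last example and part (i) also show that (1.4) is strictly weaker than weak 2-regularity.
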